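# CORNER STABILITY AND GLOBAL DIVERSITY IN COMMUNITIES WITH ANY NUMBER OF STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized replicator dynamics of Borkar, Jain and Rangarajan, $N$ agents adapt mixtures of $s$ strategies. Those authors gave sufficient conditions, for $s\le3$, under which every fully specialized state that omits a strategy is unstable at large $N$. We give a necessary and sufficient condition, for every $s$ and every payoff matrix, for no such state to be asymptotically stable at large $N$. For diagonally subdominant matrices the condition is that no symmetric Nash equilibrium omits a strategy. For such matrices satisfying the condition, we then treat all interior trajectories. If $s\le4$, the time-averaged composition of the community is eventually within $O(1/N)$ of the interior equilibrium. If $s\ge5$ and $N$ is large, at least five strategies keep a positive time-averaged share. The numbers four and five are best possible.

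## I. INTRODUCTION

A community can divide its work among specialists and still keep every activity alive. Borkar, Jain and Rangarajan [1] proposed a model in which this may happen without coordination. There are $N\ge2$ agents, a set of strategies $S=\{1,\dots,s\}$ with $s\ge2$, and a payoff matrix $A=(a_{ij})$. Agent $\alpha$ holds a probability vector $p^\alpha$, which obeys the generalized replicator dynamics (GRD)

$$\dot p_i^\alpha=p_i^\alpha\sum_{\beta\ne\alpha}\big[(Ap^\beta)_i-p^\alpha\cdot Ap^\beta\big].\tag{1.1}$$

When all agents hold the same vector $y$, a change of time scale gives the pure replicator dynamics (PRD)

$$\dot y_i=y_i\,r_i(y),\qquad r_i(y)=(Ay)_i-y\cdot Ay.\tag{1.2}$$

The diversity theorem of [1] (Theorem 3.3 there) concerns corners, the states at which every agent is pure. Let $s=3$, let PRD have an isolated interior equilibrium, and let each diagonal entry of $A$ be strictly smallest in its column. The theorem says that, for large $N$, all corners that omit a strategy are unstable. Two problems were left open in [1]: sufficient conditions for larger $s$, and necessary and sufficient conditions for $s\ge3$. The companion paper [2] also leaves the case of general $s$ open, and mentions partial results in a longer follow-up. We have seen only the abstract of that follow-up [3].

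We solve both problems, and then ask whether instability of these corners actually preserves diversity along trajectories. Under the same condition on the diagonal, for large $N$ and in time average, it does so for $s\le5$. For every $s\ge6$ it can fail to do so.

Much is known about the corresponding question for PRD. Jansen [4] gave linear inequalities that imply permanence. Hofbauer and Sigmund [5] treat permanence of catalytic networks, including a criterion for at most four species which is the PRD counterpart of Theorem 3.1(iv) below. A more recent criterion uses invasion graphs [6]. These results keep trajectories away from the boundary of the state space, so they do not apply to GRD, where specializing agents approach the boundary. Oechssler [7] studies how finite populations of pure strategists reproduce a mixed equilibrium under a different, stochastic, learning rule. Rabani, Schulman and Sinclair [8] study diversity within each of two populations.

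Our treatment of trajectories borrows three ideas. The link between replicator time averages and best replies is due to Gaunersdorfer and Hofbauer [9] and to Hofbauer, Sorin and Viossat [10]. Piecewise linear Lyapunov functions for best replies appear in [9, 11]. The rescaling argument is the fluid limit method of queueing theory [12].

Section II fixes notation. Section III gives the conditions on corners, and Section IV the results on trajectories. Section V discusses them. The proofs are in the appendices.

## II. GRD, PRD AND NASH EQUILIBRIA

### A. Preliminaries

**Notation.** Let $J$ be the simplex of probability vectors, $\partial J$ its boundary and $e_i$ its vertices. Write

$$h_{ij}=a_{ij}-a_{jj},\qquad \|v\|=\max_iv_i-\min_iv_i,\qquad \omega=\max_j\|Ae_j\|.$$

Then $|h_{ij}|$, $|r_i(y)|$ and $\|Ay\|$ are at most $\omega$ for $y\in J$. The Euclidean norm is $|\cdot|$.

A point $y\in J$ is a *rest point* if $r_i(y)=0$ on its support. It is a (symmetric) *Nash equilibrium*, or NE, if $r_i(y)\le0$ for all $i$. For an NE put $\mathrm{BR}(y)=\{i:r_i(y)=0\}$. The *subgame* $T\subseteq S$ has the principal submatrix $A_T$ as payoff matrix. Put

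$$B_T=\begin{pmatrix}0&\mathbf 1^{\top}\\-\mathbf 1&A_T\end{pmatrix},\qquad \Delta_T=(-1)^{|T|-1}\det B_T .$$

**Corners.** A corner is described by the vector $n$, where $n_i$ agents play $i$. As in [1], it is a fully diversified corner equilibrium point (FDCEP) if all $n_i>0$, and a non-FDCEP otherwise. The eigenvalues of (1.1) at the corner are the numbers

$$\lambda_{ij}(n)=(An)_i-(An)_j-h_{ij}\tag{2.1}$$

with $n_j>0$ and $i\neq j$. The corner is asymptotically stable if and only if all of them are negative [1, 13]. We then call it *stable*. We use (2.1) as the definition of $\lambda_{ij}$ on all of $\mathbb R^s$. The property to be characterized is

**D:** for all sufficiently large $N$, no non-FDCEP is stable.

**Conditions on the payoff matrix.** The first two are those of [1].

**A1:** $\Delta_S\ne0$ and there is an interior rest point. It is then unique, and we call it $x$.

**A2:** $A$ is diagonally subdominant, that is, $h_{ij}>0$ for $i\ne j$.

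**A3:** No NE lies in $\partial J$.

**A4:** There is a vector $q$ with positive entries such that $q\cdot r(b)>0$ at every rest point $b\in\partial J$.

**A4** is Jansen's condition, and it clearly implies **A3**. Also **A3** implies **A1**. Indeed, an NE exists and must be interior. If $\Delta_S=0$, it lies on a line along which all strategies have equal payoffs, and this line meets $\partial J$ in an NE.

**Two standard facts.** Call an NE with support $T$ *regular* if $\Delta_T\ne0$ and $r_k<0$ for $k\notin T$. The *index theorem* [5, Ch. 13] states that, if all NE are regular, the signs of the corresponding $\Delta_T$ sum to $1$.

The *cycle criterion* states that a system $v_i-v_j<c_{ij}$, indexed by the arcs of a finite directed graph, is solvable if and only if $c$ has positive sum around every directed cycle. Necessity follows by summing. For sufficiency, lower all $c_{ij}$ slightly and use shortest path distances.

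### B. Games with at most four strategies

**Lemma 2.1.** Assume **A2**.

(a) Every subgame with at most three strategies has exactly one NE. If a rest point has support $T$ with $|T|\le3$, then $\Delta_T>0$.

(b) If $s\le4$, there is a vector $q$ with positive entries such that $q\cdot r(b)>0$ at every rest point $b$ that is not an NE. In particular, **A3** then implies **A4**.

The proof is in Appendix A. The lemma is close in spirit to the analysis of catalytic networks in [5]. We need it also when boundary equilibria are present.

## III. CORNER EQUILIBRIA OF GRD: EXACT CONDITIONS FOR DIVERSITY

### A. Corners at which a strategy is extinct

**Theorem 3.1.**

(i) For every $s$ and every real $A$, property **D** fails if and only if there are an NE $y$, a set $T\neq S$ with $\operatorname{supp}y\subseteq T\subseteq\mathrm{BR}(y)$, and a vector $z\in\mathbb Z^s$, zero outside $T$ and positive on $T\setminus\operatorname{supp}y$, such that

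$$\lambda_{ij}(z)<0\qquad\text{for all } j\in T,\ i\in\mathrm{BR}(y)\setminus\{j\}.$$

(ii) Under **A2**, property **D** is equivalent to **A3**. For any $A$ satisfying **A3**, the number $\mu=\min_{y\in\partial J}\max_ir_i(y)$ is positive, and for $N>\omega/\mu$ every non-FDCEP has an eigenvalue at least $N\mu-\omega>0$.

(iii) For Lebesgue almost every $A$, property **D** holds if and only if the support of every NE in $\partial J$ contains distinct strategies $i_1,\dots,i_m$, $m\ge2$, with

$$h_{i_1i_2}+h_{i_2i_3}+\dots+h_{i_mi_1}\le0 .$$

(iv) Assume **A2**. For $s\le3$, **D** is equivalent to **A1**. For $s=4$, it is equivalent to **A1** together with $\det B_S<0$.

The proofs for this section are in Appendix B.

Parts (ii) and (iv) contain the theorem of [1]. Its hypotheses do not suffice for $s=4$. Take $h_{12}=h_{21}=h_{34}=h_{43}=3$ and all other off-diagonal $h_{ij}=1$. Then **A1** and **A2** hold, but $(\frac12,\frac12,0,0)$ is an NE.

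### B. How often stable corners occur

For nonempty $T\subseteq S$, fix $j_0\in T$ and define the bounded polytope

$$Q_T=\{v\in\mathbb R^T:\ v_{j_0}=0,\ \ v_i-v_j<h_{ij}\text{ for all distinct }i,j\in T\}.$$

Its volume is taken in dimension $|T|-1$, and equals $1$ if $|T|=1$. Let $c_T(N)$ be the number of stable vectors $n$ with support $T$ and sum $N$.

**Theorem 3.2.** The following holds for almost every $A$. If $T$ is not the support of an NE, then $c_T(N)=0$ for large $N$. If it is, then

$$\lim_{M\to\infty}\frac1M\sum_{N=2}^Mc_T(N)=\frac{\operatorname{vol}Q_T}{|\Delta_T|}.\tag{3.1}$$

**Theorem 3.3.**

(i) For $s\ge4$, the set of matrices with property **D** is not semialgebraic.

(ii) For $s=3$ and any $\eta>0$, there is a nonempty open set of matrices satisfying **A1** and **A2** such that, for almost all of them, the sizes $N$ admitting any stable corner have upper density less than $\eta$.

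Part (i) explains the integer vector in Theorem 3.1(i): no finite Boolean combination of polynomial inequalities can characterize **D** for all matrices. Part (ii) shows that a description of the stable corners may be empty for most $N$, even under the hypotheses of [1]. We therefore turn to the trajectories themselves.

## IV. TRAJECTORIES OF GRD: DIVERSITY IN TIME AVERAGE

A trajectory is *interior* if all $p_i^\alpha(0)>0$. For such a trajectory put

$$\bar x(t)=\frac1N\sum_\alpha p^\alpha(t),\qquad X(t)=\frac1t\int_0^t\bar x(t')\,dt',\qquad K=\max_\alpha\|\log p^\alpha(0)\|.$$

Thus $X_i(t)$ is the share of strategy $i$ in all play up to time $t$.

### A. Approach to the interior equilibrium

**Theorem 4.1.** Suppose that $s\le4$ and **A2**, **D** hold. More generally, suppose that $s$ is arbitrary and **A4** holds. Then there is a constant $C$, depending only on $A$, such that

$$|X(t)-x|\le\frac CN\Big(1+\frac{1+K}{t}\Big)\tag{4.1}$$

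for every $N\ge2$, every interior trajectory and every $t>0$.

The proof is in Appendix C.

For $s=3$ the first set of hypotheses is exactly **A1** and **A2**. Applying (4.1) to a trajectory converging to a stable corner gives $|n-Nx|\le C$. Under these hypotheses, this recovers both the location of stable corners and their full diversity, as found in [1]. The bound (4.1) holds also for trajectories that never converge.

The order $1/N$ cannot be improved in general. For $s=2$, $h_{12}=1$, $h_{21}=2$ and $N=3m+2$, the corner $(m+1,2m+1)$ is stable and has $n_1-Nx_1=\frac13$.

### B. Five or more strategies

**Theorem 4.2.** Let $s\ge5$.

(i) Assume **A2** and **D**. There are $\delta>0$ and $N_0$, depending only on $A$, such that for $N>N_0$ and every interior trajectory, at least five components of $X(t)$ exceed $\delta$ at every sufficiently large $t$.

(ii) There are $\delta'>0$ and a nonempty open set of matrices satisfying **A1**, **A2** and **D** with the following property. For every sufficiently large $N$, there is a nonempty open set of interior initial conditions from which

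$$\liminf_{t\to\infty}|X(t)-x|\ge\delta',$$

and from which $s-5$ fixed strategies die out exponentially in the profile of every agent.

The proof is in Appendix D.

## V. DISCUSSION AND CONCLUSIONS

(i) Property **D** has an exact description for every payoff matrix. For diagonally subdominant matrices it is the absence of boundary Nash equilibria. For almost every matrix it is a condition on cycles inside their supports.

(ii) Under **A2**, what **D** guarantees for a large community depends on the number of strategies. With at most four, every strategy receives its equilibrium share in time average, up to $O(1/N)$. With five, every strategy survives, but the shares may stay far from equilibrium. With six or more, five survive and all the others may be lost.

(iii) In [1] the instability of non-FDCEP was read as a guarantee that an innovation will be accepted. Under **A2**, our results justify this reading, in time average, when the enlarged game has at most five strategies. With six, a strategy can disappear although every corner that omits it is unstable.

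The bounds of Theorems 4.1 and 4.2(i) concern time averages. We do not prove a lower bound on $\bar x_i(t)$ at every late time, nor that individual agents converge to pure strategies.

## APPENDIX A

**Proof of Lemma 2.1.** We may replace $A$ by $(h_{ij})$. At a vertex, every other strategy has $r>0$. Each pair $\{i,j\}$ is the support of exactly one rest point,

$$b=\frac{h_{ij}e_i+h_{ji}e_j}{h_{ij}+h_{ji}},$$

and $\Delta_{\{i,j\}}=h_{ij}+h_{ji}>0$. At this point, for $k\notin\{i,j\}$,

$$r_k(b)=\frac{h_{ij}h_{ji}}{h_{ij}+h_{ji}}\,(\rho_k-1),\qquad \rho_k=\frac{h_{ki}}{h_{ji}}+\frac{h_{kj}}{h_{ij}}.\tag{A.1}$$

(a) Only three strategies, say $1,2,3$, need discussion. Put

$$u_3=h_{31}h_{12}+h_{32}h_{21}-h_{12}h_{21},$$

and define $u_1,u_2$ cyclically. By (A.1), the rest point of the pair omitting $k$ is an NE exactly when $u_k\le0$. Now $u_3\le0$ forces $h_{31}<h_{21}$, while $u_2\le0$ forces $h_{21}<h_{31}$. By symmetry, at most one $u_k$ is nonpositive.

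The vector $u\ne0$ is the cross product of the differences of rows $1,3$ and of rows $2,3$. So it spans the space of vectors against which the three strategies have equal payoffs. If some $u_k\le0$, there is no interior rest point and exactly one pair gives an NE. Otherwise the only NE is interior, and $\Delta_{\{1,2,3\}}=u_1+u_2+u_3>0$.

(b) Any positive $q$ works at a vertex, and at a non-NE rest point that omits just one strategy. This leaves $s=4$ and the pairs.

Let $\{k,l\}$ be the complement of a pair whose rest point is not an NE. A constraint on $q$ arises only if, after possibly exchanging $k$ and $l$, we have $\rho_l<1<\rho_k$. It reads

$$\frac{q_k}{q_l}>\frac{1-\rho_l}{\rho_k-1}.$$

Draw an arc $l\to k$ with the right side as its weight. By the cycle criterion applied to $\log q$, it suffices that the product of weights around each directed cycle be less than $1$.

There are no cycles of length two. A cycle $1\to2\to3\to1$ would give, by (A.1), $h_{14}<h_{34}$, $h_{24}<h_{14}$ and $h_{34}<h_{24}$, which is impossible.

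Finally consider $1\to2\to3\to4\to1$, with indices modulo $4$. The pair $\{j,j+1\}$ gives the arc $j+2\to j-1$. Put $\theta_j=h_{j+1,j}/h_{j-1,j}$. For this pair, (A.1) gives

$$1>\rho_{j+2}>\theta_{j+1},\qquad \rho_{j-1}>1/\theta_j .$$

So all $\theta_j<1$, and the weight of the arc is less than $\theta_j(1-\theta_{j+1})/(1-\theta_j)$. The product of the weights is less than $\prod_j\theta_j<1$. $\Box$

## APPENDIX B

**Proof of Theorem 3.1(i).** If **D** fails, there are stable corners $n$ with $N\to\infty$, a common support $T\ne S$, and $n/N\to y$. Dividing $\lambda_{ij}(n)<0$ by $N$ gives $(Ay)_i\le(Ay)_j$ for all $j\in T$ and all $i$. So $y$ is an NE with $\operatorname{supp}y\subseteq T\subseteq\mathrm{BR}(y)$. Any one of these corners serves as $z$.

Conversely, let $y,T,z$ be given. By Dirichlet's approximation theorem there are integers $m\to\infty$ and integer vectors $k^{(m)}$, vanishing outside $\operatorname{supp}y$, with $k^{(m)}-my\to0$. For large $m$, the vector $n=z+k^{(m)}$ is nonnegative with support $T$. For $j\in T$ and $i\ne j$,

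$$\lambda_{ij}(n)=\lambda_{ij}(z)+m\,r_i(y)+o(1).$$

This is eventually negative, whether or not $i\in\mathrm{BR}(y)$. $\Box$

**Proof of Theorem 3.1(ii).** Assume **A2** and let $y\in\partial J$ be an NE. Take $T=\operatorname{supp}y$ and $z=0$ in (i). Since $\lambda_{ij}(0)=-h_{ij}<0$, property **D** fails.

Now assume only **A3**. Then $\mu>0$ by compactness. At a non-FDCEP put $y=n/N$ and choose $k$ with $r_k(y)\ge\mu$. Then

$$\sum_jy_j\lambda_{kj}(n)=Nr_k(y)-\sum_jy_jh_{kj}\ge N\mu-\omega .$$

So $\lambda_{kj}(n)\ge N\mu-\omega$ for some $j$ with $n_j>0$. When this bound is positive, $j\ne k$, because $\lambda_{kk}=0$. $\Box$

**Proof of Theorems 3.2 and 3.1(iii).** If $\Delta_T\ne0$, there is a unique vector $y^T$ that vanishes outside $T$, has sum $1$, and gives equal payoffs to all strategies in $T$. Call $A$ *generic* if, for every nonempty $T$:

- $\Delta_T\ne0$;
- the coordinates $y_i^T$, $i\in T$, are linearly independent over $\mathbb Q$;
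- $r_k(y^T)\ne0$ for $k\notin T$.

Failure means that one of countably many rational functions of $A$ vanishes. None vanishes identically: the choice $a_{ij}=y_i-\delta_{ij}$ on $T$ realizes any $y$ of sum $1$, and the rows outside $T$ are free. So almost every $A$ is generic.

Let $A$ be generic. If $c_T(N)>0$ infinitely often, the proof of (i) gives an NE $y$ with $\operatorname{supp}y\subseteq T\subseteq\mathrm{BR}(y)$. Then $y=y^T$, whose support is exactly $T$.

Suppose now that $y=y^T$ is an NE. Put $T'=T\setminus\{j_0\}$ and write

$$n=Ny+\sum_{k\in T'}\xi_k(e_k-e_{j_0}).$$

For $i\in T'$ we have $(An)_i-(An)_{j_0}=(F\xi)_i$, where $F_{ik}=(e_i-e_{j_0})\cdot A(e_k-e_{j_0})$. Subtracting row and column $j_0$ of $B_T$ from the rows and columns in $T'$ shows that $|\det F|=|\Delta_T|$.

The stability conditions with $i,j\in T$ say exactly that $\xi$ lies in the bounded convex set $\Omega=F^{-1}Q_T$. For such $\xi$ and large $N$, the vector $n$ is positive on $T$. The conditions with $i\notin T$ then hold too, since $r_i(y)<0$. Thus, for large $N$,

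$$c_T(N)=f(Ny_{T'}),\qquad f(\theta)=\#\big(\mathbb Z^{T'}\cap(\theta+\Omega)\big).$$

The function $f$ is Riemann integrable on the torus $\mathbb R^{T'}/\mathbb Z^{T'}$, with integral $\operatorname{vol}\Omega$. The numbers $1$ and $y_i$, $i\in T'$, are rationally independent, so Weyl's equidistribution theorem gives (3.1).

If $Q_T$ is empty, no corner with support $T$ is stable. Otherwise $Q_T$ has positive volume. The cycle criterion now gives Theorem 3.1(iii). $\Box$

**Proof of Theorem 3.1(iv).** By (ii) we may replace **D** by **A3**, which implies **A1**. For $s\le3$, the converse follows from Lemma 2.1(a).

Let $s=4$. Under **A3**, the point $x$ is the only NE and is regular. The index theorem gives $\Delta_S>0$, that is, $\det B_S<0$.

Conversely, assume the open conditions **A1**, **A2** and $\Delta_S>0$, and suppose that an NE $y$ has support $T\ne S$. By Lemma 2.1(a), $\Delta_T>0$. Lowering slightly the entries $a_{kj}$ with $k\notin T$, $j\in T$ therefore makes $y$ regular. It then persists under a further small perturbation that makes $A$ generic. The resulting game has at least two NE, all regular and all with positive $\Delta$. This contradicts the index theorem. $\Box$

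**Proof of Theorem 3.3.** For $0<\varepsilon<\frac12$, let $G$ be the $3\times3$ matrix with $G_{ii}=0$, $G_{i+1,i}=1$ and $G_{i,i+1}=\varepsilon$, with indices modulo $3$. It satisfies **A1** and **A2**.

(ii) For $A=G$, the polytope $Q_S$ is given by $-\varepsilon<v_{i+1}-v_i<1$. These three differences sum to zero, so $Q_S$ is a triangle of area $9\varepsilon^2/2$. Also $\Delta_S=3(1-\varepsilon+\varepsilon^2)$. The ratio in (3.1) is thus less than $2\varepsilon^2$, and remains so near $G$. Non-FDCEP are unstable for large $N$ by Theorem 3.1. The claim follows from Theorem 3.2.

(i) For an interior point $y$ of the three-strategy simplex, let $A=G-(Gy)\mathbf 1^{\top}$. Then $Ab=G(b-y)$ on the simplex. For $\xi$ of sum zero,

$$\xi\cdot G\xi=-\tfrac12(1+\varepsilon)|\xi|^2.\tag{B.1}$$

An NE $b$ satisfies $(b-y)\cdot Ab\ge0$, so $y$ is the only NE. For large $N$, stable corners therefore use all three strategies. With $\zeta=n-(N-1)y$ we have

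$$\lambda_{ij}(n)=(G\zeta)_i-(G\zeta)_j-G_{ij}.$$

So stability forces $\|G\zeta\|<2\varepsilon$. Applying (B.1) to $\xi=\zeta-\frac13\mathbf 1$ gives $|\zeta-\frac13\mathbf 1|<4\varepsilon$. If $2^my$ is an integer vector and $\varepsilon<2^{-m}/12$, this is impossible, and no corner is stable for large $N$.

If instead the coordinates of $y$ are rationally independent, the equidistribution argument above applies to $T=\{1,2,3\}$. The cycle sums of $(h_{ij})$ equal those of $G$ and are positive. So, for every $\varepsilon$, stable corners occur for infinitely many $N$.

Now adjoin $s-3\ge1$ strictly dominated strategies, with all entries of the new rows equal to $-2$ and all other new entries zero. The stable corners are unchanged, and all are now non-FDCEP. Hence the set of $y$ for which **D** holds for some $\varepsilon\in(0,\frac12)$ is dense in the triangle and has dense complement. Such a set is not semialgebraic. By the Tarski–Seidenberg theorem, neither is the set of matrices with property **D**. $\Box$

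## APPENDIX C

**Paths and gaps.** For $v\in\mathbb R^s$ define the *gaps* $g_i(v)=\max_kv_k-v_i$. Then $\max_ig_i(v)=\|v\|$ and $|g_i(v)-g_i(v')|\le\|v-v'\|$.

A *path* is a pair $(v,b)$ of functions of a time $\tau$, with $b$ measurable and $J$-valued, $v$ absolutely continuous, and $\dot v=Ab$. Its *error* is the function $b\cdot g(v)\ge0$. The path is *exact* if the error vanishes almost everywhere. Exact paths are continuous-time fictitious play, written in terms of cumulative payoffs.

Along an exact path, at almost every time, each gap that vanishes has derivative zero. For such $i$ we get $(Ab)_i=\frac d{d\tau}\max_kv_k$. These indices include the support of $b$, so the common value is $b\cdot Ab$. Hence, almost everywhere,

$$\dot g=-r(b),\qquad r_i(b)=0\ \text{ whenever } g_i=0,\qquad b\text{ is a rest point}.\tag{C.1}$$

*Rescaling* a path at time $\tau_0$ by $R>0$ means passing to $\big(v(\tau_0+R\,\cdot)/R,\ b(\tau_0+R\,\cdot)\big)$. This is again a path, with the error divided by $R$.

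**Lemma C.1.** Let $(v_m,b_m)$ be paths on $[0,L]$ for matrices $A_m\to A$. Suppose that $\|v_m(0)\|$ is bounded and that the errors tend uniformly to zero. Then, along a subsequence, $b_m\to b$ weakly in $L^2$ and $g(v_m)\to g(v)$ uniformly, where $(v,b)$ is an exact path for $A$. For paths on intervals $[0,L_m]$ with $L_m\to\infty$, the same holds on compact intervals, with a limit defined on $[0,\infty)$.

**Proof.** Subtract multiples of $\mathbf 1$ so that $v_m(0)$ is bounded. Pass to a subsequence along which $v_m(0)$ converges and $b_m$ converges weakly. The limit $b$ is $J$-valued, since $J$ is closed and convex. The uniformly Lipschitz functions $v_m=v_m(0)+A_m\int b_m$ converge uniformly. So $\int b\cdot g(v)=\lim\int b_m\cdot g(v_m)=0$. A diagonal argument gives the last assertion. $\Box$

**GRD as a path.** Along an interior trajectory put

$$w^\alpha(t)=\log p^\alpha(0)+\int_0^t\sum_{\beta\ne\alpha}Ap^\beta\,dt',\qquad v=\frac1N\sum_\alpha w^\alpha .$$

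By (1.1), $p_i^\alpha$ is proportional to $e^{w_i^\alpha}$. Consequently

$$p_i^\alpha\le e^{-g_i(w^\alpha)},\qquad p^\alpha\cdot g(w^\alpha)\le s.\tag{C.2}$$

Since $dv/dt=(N-1)A\bar x$, the pair $(v,\bar x)$ is a path in the time $\tau=(N-1)t$.

The agents separate at a rate independent of $N$, because $\frac d{dt}(w^\alpha-w^\beta)=A(p^\beta-p^\alpha)$. With $K'=\max_{\alpha,\beta}\|w^\alpha(0)-w^\beta(0)\|\le2K$, this and (C.2) give

$$\|w^\alpha-v\|\le K'+2\omega t,\qquad \bar x\cdot g(v)\le s+K'+2\omega t.\tag{C.3}$$

**Proof of Theorem 4.1.** By Theorem 3.1(ii) and Lemma 2.1(b), it suffices to assume **A4**. Normalize $q$ to have sum $1$. The rest points in $\partial J$ form a compact set, on which $q\cdot r\ge\gamma$ for some $\gamma>0$.

On an exact path, $b\in\partial J$ at almost every time with $g\ne0$. By (C.1), $q\cdot g$ decreases at rate at least $\gamma$ whenever it is positive. So, with $L=1/\gamma$, an exact path with $\|v(0)\|\le1$ has $\|v(L)\|=0$. By Lemma C.1 there is $\varepsilon>0$ such that every path on $[0,L]$ with $\|v(0)\|\le1$ and error at most $\varepsilon$ has $\|v(L)\|\le1$.

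Fix a trajectory and a time $t$, and put

$$\tau=(N-1)t,\qquad R=K+(s+2K+2\omega t)/\varepsilon .$$

Then $\|v(0)\|\le R$, and by (C.3) the error on $[0,\tau]$ is at most $\varepsilon R$. Rescaling and induction give $\|v\|\le R$ at all multiples of $LR$ in $[0,\tau]$. Hence $\|v(\tau)\|\le(1+\omega L)R$. Since $Ax$ is a multiple of $\mathbf 1$,

$$(N-1)\,t\,\|A(X(t)-x)\|=\|v(\tau)-v(0)\|\le(2+\omega L)R .$$

As $\Delta_S\ne0$, the map $\xi\mapsto\|A\xi\|$ is a norm on vectors of sum zero. This proves (4.1). $\Box$

## APPENDIX D

**Lemma D.1.** Consider a game with at most four strategies that satisfies **A2**, and an exact path on $[0,L)$, where $L\le\infty$.

(a) If $g(0)=0$, then $b$ is an NE at almost every time.

(b) If $L=\infty$, every limit point of $\tau^{-1}\int_0^\tau b$ as $\tau\to\infty$ is an NE.

**Proof.** We use induction on the number of strategies, the case of one being trivial. For a proper nonempty subset $I$, let $b^I$ be the unique NE of the subgame $I$, given by Lemma 2.1(a). Put $I(\tau)=\{i:g_i(\tau)=0\}$.

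Suppose that $g(\tau_0)\ne0$, and let $I=I(\tau_0)$. The gaps outside $I$ stay positive for a short time after $\tau_0$. During that time the path restricts to an exact path of the subgame $I$, with zero initial gaps. By induction, $b=b^I$ almost everywhere on a right neighbourhood of $\tau_0$.

Call such a time $\tau_0$ *terminal* if $b^I$ is an NE of the whole game. We claim that then $b=b^I$ almost everywhere after $\tau_0$. While $b=b^I$, no gap decreases, and the gaps on $\operatorname{supp}b^I$ remain zero. If a maximal such interval ended at $\tau_1<L$, we would have $\operatorname{supp}b^I\subseteq I(\tau_1)\subseteq I$. Uniqueness would give $b^{I(\tau_1)}=b^I$, and the interval could be extended. This proves the claim.

Let $\tau^*$ be the infimum of the terminal times, or $L$ if there are none. After $\tau^*$, the function $b$ is almost everywhere equal to one NE.

At almost every $\tau<\tau^*$ with $g\ne0$, (C.1) shows that $b=b^{I(\tau)}$. This is one of finitely many rest points that are not NE. With $q$ from Lemma 2.1(b), the function $q\cdot g$ decreases at these times at a rate at least some $\gamma>0$. Hence $g=0$ on $[q\cdot g(0)/\gamma,\tau^*)$, and $r(b)=0$ almost everywhere there. This proves (a).

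If $L=\infty$, then $b$ is eventually either one fixed NE or confined to $\{y\in J:Ay\in\mathbb R\mathbf 1\}$. The latter set is closed, convex and consists of NE. This proves (b). $\Box$

**Proof of Theorem 4.2(i).** By Theorem 3.1(ii), **A3** holds. Let $|T|=4$. We first show that no exact path on $[0,\infty)$ has $b$ supported in $T$ almost everywhere.

Such a path would restrict to an exact path of the subgame $T$. By Lemma D.1(b), a limit point $y$ of the averages of $b$ would be an NE of that subgame. Exactness and continuity give $\max_Sv_i=\max_Tv_i$ at all times. Dividing by $\tau$ gives $\max_S(Ay)_i=\max_T(Ay)_i$. So $y\in\partial J$ would be an NE of the whole game, contrary to **A3**.

It follows that there is $L\ge1$ such that every path on $[0,L]$ with $\|v(0)\|\le\omega+1$ and error at most $1/L$ satisfies

$$\int_0^L\sum_{k\notin T}b_k\,d\tau\ge\frac1L\qquad\text{for all } T \text{ with } |T|=4.\tag{D.1}$$

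Otherwise, counterexamples with $L\to\infty$ and a common $T$ would yield, by Lemma C.1, a path of the kind just excluded.

Take $N-1\ge4\omega L(1+L)$ and any interior trajectory. For all large $R$ we have $\|v(R)\|\le K+\omega R\le(\omega+1)R$. By (C.3), the error on $[R,(1+L)R]$ is at most $R/L$ for large $R$. Rescale at time $R$ by $R$ and apply (D.1). At the time $t$ with $(N-1)t=(1+L)R$, we obtain

$$\sum_{k\notin T}X_k(t)\ge\frac1{L(1+L)} .$$

Choose $T$ to index the four largest components of $X(t)$. The fifth largest then exceeds $\delta=1/(sL(1+L))$. $\Box$

**Proof of Theorem 4.2(ii).** We begin with an outward-cycling rock–paper–scissors game, and add strategies that do well at its equilibrium but badly along its cycle. Games of this kind are used by Viossat [14]. They violate **A2**, which we restore by means of two auxiliary strategies.

*Step 1: the matrix.* Let $m=s-2$. Let $M$ be the $m\times m$ matrix with zero diagonal and upper left block

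$$M_0=\begin{pmatrix}0&-6&2\\2&0&-6\\-6&2&0\end{pmatrix},$$

with $M_{ij}=-1$ for $j\le3<i$, and with $M_{ij}=1$ for $j>3$, $i\ne j$. In $\mathbb R^m$ put

$$\sigma=(-7,0,1,-2,\dots,-2),\qquad \kappa=(-1,1,7,0,\dots,0).$$

Call the two remaining strategies $+$ and $-$. Write $b=(y,b_+,b_-)$ and $Y=\sum_{i\le m}y_i$. With $\Lambda=1000$, define $A$ by

$$\begin{aligned}(Ab)_i&=(My)_i+\sigma_i\,(b_+-b_--\kappa\cdot y)\qquad(i\le m),\\ (Ab)_+&=\Lambda\,(2Y+\kappa\cdot y-b_+),\\ (Ab)_-&=\Lambda\,(2Y-b_-).\end{aligned}$$

The purpose of this definition is that

$$(Ab)_+=(Ab)_-\quad\Longrightarrow\quad(Ab)_i=(My)_i\ \text{ for } i\le m.\tag{D.2}$$

In rows $1,\dots,m$, the first three columns of $A$ are

$$(-7,2,-5,-3,\dots,-3),\qquad(1,0,1,1,\dots,1),\qquad(51,-6,-7,13,\dots,13),$$

and columns $4,\dots,m$ agree with those of $M$. Rows $\pm$ are positive in columns $1,\dots,m$. Columns $\pm$ have diagonal entry $-\Lambda$ and all other entries at least $-7$. So **A2** holds. All entries of rows $1,\dots,m$ lie in $[-7,51]$.

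*Step 2: rest points.* We claim that at every rest point:

- (a) either $Y>0.08$, or $Y=0$ and $r_i\ge1$ for all $i\le m$;
- (b) each of the strategies $\pm$ has $r=0$ if it is used, and $r\ge1$ if it is not.

If $Y=0$, the rest point is $e_+$, $e_-$ or their midpoint, and both statements are immediate. If $Y>0$, the mean payoff $b\cdot Ab$ lies in $[-7,51]$. Hence $b_+\le9Y+7/\Lambda$ and $b_-\le2Y+7/\Lambda$. Thus $1\le12Y+14/\Lambda$, which gives $Y>0.08$. An unused strategy $\pm$ earns at least $\Lambda Y>80$, which proves (b).

*Step 3: condition* **A3**. By Step 2, an NE has $Y>0$ and $b_\pm>0$. By (D.2), $y/Y$ is then an NE of $M$. Put $Y_3=y_1+y_2+y_3$ and $Z=Y-Y_3$. Then

$$(My)_i=\big(M_0(y_1,y_2,y_3)^{\top}\big)_i+Z\quad(i\le3),\qquad (My)_i=Z-Y_3-y_i\quad(i>3).$$

If $Y_3=0$, a used strategy $i>3$ earns less than strategy $1$. So $Y_3>0$, and $(y_1,y_2,y_3)/Y_3$ is the unique NE of $M_0$, namely the uniform vector. The first three strategies earn $Z-\frac43Y_3$. This forces $y_i\ge Y_3/3>0$ for $i>3$. Hence **A3** holds, and with it **A1** and **D**.

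*Step 4: a function that grows along exact paths.* Define

$$E=g_++g_-+\min_{i\le m}g_i,\qquad W=\min\{g_1+g_2+g_3,\ g_4,\dots,g_m\}-(3\omega+1)E .$$

As a function of $v$, $W$ is Lipschitz for $\|\cdot\|$ and positively homogeneous. Put $\gamma=0.08$. We claim that, along any exact path, $\dot W\ge\gamma$ at almost every time with $W>0$. We use (C.1), and the fact that the derivative of a minimum almost everywhere equals that of an entry attaining it.

Suppose first that $E>0$. If $Y=0$, Step 2 gives $\dot E\le-1$. If $Y>0$, the last term of $E$ vanishes and has derivative zero. One of $g_\pm$ is then positive, so that strategy is unused, and Step 2(b) again gives $\dot E\le-1$. The first term of $W$ has derivative at least $-3\omega$. So $\dot W\ge1$.

Suppose now that $E=0$. Then $r_+=r_-=0$, and $r_i=0$ for some $i\le m$. So $Y>\gamma$ and (D.2) applies. Since $W>0$, the vector $y$ is supported on at most two of the strategies $1,2,3$. Two used strategies $i,j$ cannot earn the same payoff, because $M_{ij}M_{ji}<0$. Hence $y=Ye_j$ for some $j\le3$, and $r_i=YM_{ij}$ for $i\le m$. So $g_1+g_2+g_3$ grows at rate $4Y$, and each of $g_4,\dots,g_m$ at rate $Y$. This proves the claim.

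An exact path with $W(0)>0$ therefore satisfies $W(\tau)\ge W(0)+\gamma\tau$.

*Step 5: return to GRD.* Keep the function $W$ fixed and put $\omega'=\omega+1$. By Lemma C.1 there are $0<\varepsilon\le\gamma/8$ and an open neighbourhood $\mathcal U$ of $A$ with the following property. If a path on $[0,1]$, for a matrix in $\mathcal U$, has $\|v(0)\|\le\omega'$, $W(0)\ge\gamma/2$ and error at most $\varepsilon$, then

$$W\ge\gamma/4\ \text{ on }[0,1],\qquad W(1)\ge\gamma.\tag{D.3}$$

Conditions **A2** and **A3** are open, the latter because $\mu$ depends continuously on the matrix. Shrink $\mathcal U$ so that every $A'\in\mathcal U$ satisfies them and has $\max_j\|A'e_j\|\le\omega'$.

Let $v^0$ equal $-\gamma$ on the strategies $2,\dots,m$ and $0$ elsewhere. Then $W(v^0)\ge\gamma$. Run GRD for $A'\in\mathcal U$ from the nonempty open set of initial conditions

$$\|\log p^\alpha(0)-Rv^0\|<1\qquad\text{for all }\alpha,$$

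and shift the clock to $\tau=R+(N-1)t$. Here $K'\le2$. For $R$ and $N$ sufficiently large, we have $W(v(R))\ge\gamma R/2$ and, by (C.3), for all $\tau\ge R$,

$$\|v(\tau)\|\le\omega'\tau,\qquad \|w^\alpha-v\|\le\varepsilon\tau/2,\qquad \bar x\cdot g(v)\le\varepsilon\tau/2 .$$

For $k=0,1,2,\dots$ in turn, rescale at time $2^kR$ by $2^kR$ and apply (D.3). The second inequality of (D.3) supplies the hypothesis on $W$ for the next step. The first gives

$$W(v(\tau))\ge\gamma\tau/8\qquad\text{for all }\tau\ge R .$$

For each of the $s-5$ strategies $i=4,\dots,m$ and every agent $\alpha$, it follows that $g_i(w^\alpha)\ge\gamma\tau/16$. By (C.2), $p_i^\alpha\le e^{-\gamma\tau/16}$.

Finally, $W\le3\|v\|$ and $v(\tau)-v(R)=(\tau-R)A'X(t)$. If $x$ is the interior equilibrium of $A'$, we obtain

$$\liminf_{t\to\infty}\|A'(X(t)-x)\|\ge\gamma/24 .$$

Since $\|A'\xi\|\le\omega'\sqrt s\,|\xi|$, we may take $\delta'=\gamma/(24\,\omega'\sqrt s)$. $\Box$
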